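\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ncl}{\mathcal{N}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\gw}{\gamma_{\mathrm w}}
\newcommand{\gc}{\gamma_{\mathrm c}}
\DeclareMathOperator{\tr}{tr}
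\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Mean Square Stability and Stochastic LQR\\ with Colored Gaussian Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers linear systems whose multiplicative noise is a zero-mean Gaussian process with unknown correlation in time. Only bounds on its covariance operator and on the causal part of that operator are given. We derive linear matrix inequalities whose solutions yield a mean square stabilizing gain with a guaranteed cost for every such process. Their size does not depend on the memory of the noise, and they are exact for white noise. For a scalar loop $G$, and for networks of copies of $G$, we prove a small-gain theorem. It supplements the classical quantity $\nrm{G}_2^2$ with the product of the $H^\infty$ norm of $G$ and its dual norm. For the stability of all networks built on a given $G$, this test is necessary and sufficient up to a factor $9$ in the noise level, provided the covariance bound is at least twice the causal bound. Finally we find, up to a constant, how much correlation the usual LQR controller tolerates in the worst case. Within that range its suboptimality against all causal controllers is at most quadratic in the deviation from whiteness.
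\end{abstract}

\section{INTRODUCTION}
Multiplicative noise is a popular model of uncertainty because its theory is finite-dimensional. Stability is decided by a Lyapunov equation, and the Linear Quadratic Regulator (LQR) follows from a Riccati equation. A stable scalar loop $G$, closed through a random gain of variance $s$, is mean square stable exactly when $s\nrm{G}_2^2<1$ \cite{WB}, with multivariable versions in \cite{LS,BF}. The same structure makes learning tractable. Coppens and Patrinos \cite{CP} showed that the controller designed for the sample covariance of $N$ noise samples has suboptimality $\mathcal{O}(1/N)$. Distributionally robust designs with stability guarantees are given in \cite{CSP,CP2}.

All of these results need the noise to be independent in time. Vibrations, fading and drifting parameters usually are not. Once the noise is colored it is correlated with the state that it multiplies, and the second moments no longer obey a closed recursion.

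Earlier work deals with this in several ways. Wide-band limits \cite{BP} and small-noise expansions \cite{BR} are asymptotic, and Bourret's closure \cite{Bourret} is an approximation. Exact results are available for specific noise models, such as finite Markov chains \cite{CFM} and short moving averages \cite{LXZ}. General processes admit Lyapunov conditions whose unknown is a function of the noise history \cite{HH}. Distributional robustness against temporal correlation was recently studied for additive noise \cite{NKLF}. We know of no earlier finite-dimensional design method that covers multiplicative Gaussian noise of arbitrary unknown memory and is tight up to an absolute constant on a nontrivial class of systems.

The main result is such a method, together with the small-gain theorem that shows its tightness. Correlation destabilizes through a mechanism that the $H^2$ norm does not see. The noise acts twice on the same signal, the two actions do not average out, and the resulting feedback can excite a resonance. We show that the size of this effect is $\nrm{G}_*\nrm{G}_\infty$, where $\nrm{\cdot}_*$ is dual to the $H^\infty$ norm. As a consequence we also extend the guarantee of \cite{CP} to colored Gaussian noise. A relative covariance error of order $1/H$ is harmless for white noise, with $H$ the ratio between the Riccati solution and the state weight. For colored noise the worst-case tolerance drops to order $1/(H\sqrt d)$, with $d$ the smaller of the state and noise dimensions.

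The proofs lift the dynamics to a space of polynomials. Lifts of this kind are known in physics as moment hierarchies \cite{TK} and pseudomodes \cite{TSHP}. Passive realizations \cite{DV} and the contractivity of second quantization \cite{Janson} are classical too. The step taken here is to combine them: realizing the causal part of the covariance as a passive filter turns the entire hierarchy into a single contraction, which a dissipation inequality can then eliminate.

Section~\ref{sec:prob} introduces the model, and Section~\ref{sec:main} states three theorems and a sample complexity bound. Section~\ref{sec:pre} constructs the lift. The theorems are proved in Sections~\ref{sec:syn}, \ref{sec:gain} and \ref{sec:sub}, and Section~\ref{sec:con} lists what remains open.

\subsection{Notation}
We write $|x|$ for the Euclidean norm, $|x|_W^2=x^\top Wx$, and $\nrm{\cdot}$ for Hilbert space norms and the operator norms they induce. A contraction is a linear map of norm at most one. The symbols $\preceq$, $\otimes$ and $\rho(\cdot)$ denote the semidefinite order, the Kronecker product and the spectral radius. A sum $\sum_i$ runs over $i=1,\dots,n_w$. Integrals over the unit circle use the normalized measure, and $\nrm{G}_p$ is the corresponding $L^p$ norm.

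\section{PROBLEM STATEMENT}\label{sec:prob}

\subsection{LQR for systems with colored multiplicative noise}
Consider the dynamics
\begin{equation}\label{eq:dyn}
x_{k+1}=A_0x_k+B_0u_k+\sum_i w_k^{(i)}(A_ix_k+B_iu_k),
\end{equation}
with $x_k\in\R^{n_x}$, $u_k\in\R^{n_u}$, $w_k\in\R^{n_w}$ and $x_0$ deterministic. The cost is $\E\sum_{k\ge0}(|x_k|_Q^2+|u_k|_R^2)$, where $Q\succ0$ and $R\succ0$. We denote by $J_K(x_0)$ the cost of $u_k=Kx_k$. We denote by $J^\star(x_0)$ the infimum over all \emph{causal controllers}, for which $u_k$ is any measurable function of $w_0,\dots,w_{k-1}$. These may use the true law of the noise to predict it. A closed loop is \emph{mean square stable} (m.s.s.) if $\E|x_k|^2$ decays exponentially for every $x_0$.

The white case is summarized by the following standard result, see for instance \cite{CSP}.

\begin{proposition}[White noise]\label{prop:white}
Let the $w_k$ be independent with mean zero and covariance $I$, and let \eqref{eq:dyn} be mean square stabilizable. Then the optimal cost is $|x_0|_P^2$ for some $P\succeq Q$, and it is attained by a gain $K$. With $F_i=A_i+B_iK$,
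\begin{equation}\label{eq:ric}
P=Q+K^\top RK+\sum_{i=0}^{n_w}F_i^\top PF_i,\qquad RK+\sum_{i=0}^{n_w}B_i^\top PF_i=0 .
\end{equation}
\end{proposition}

We replace independence by the following assumption, in which $s>0$ and $\alpha\ge0$.

\begin{assumption}\label{ass}
The process $(w_k)_{k\ge0}$ is Gaussian with mean zero. For every horizon $L$, the block matrix $C=(C_{kj})_{0\le k,j<L}$ with $C_{kj}=\E[w_kw_j^\top]$ satisfies:
\begin{enumerate}[label=(\roman*),nosep]
\item $C\preceq sI$;
\item there is a block lower triangular contraction $Z$ with $C_{kj}=\alpha Z_{kj}$ for all $j<k$.
\end{enumerate}
\end{assumption}

The set of these processes is denoted by $\Ncl(s,\alpha)$. Stationarity is not required. A stationary process with autocovariances $\Sigma_\ell=\E[w_{k+\ell}w_k^\top]$ belongs to $\Ncl(s,\alpha)$ if its spectral density is at most $sI$ and $\nrm{\sum_{\ell\ge1}\Sigma_\ell z^\ell}\le\alpha$ for $|z|<1$. The latter holds when $\sum_{\ell\ge1}\nrm{\Sigma_\ell}\le\alpha$. Every stationary Gaussian ARMA process is therefore covered for some $s$ and $\alpha$.

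We call a process \emph{$\varepsilon$-white} if it lies in $\Ncl(1+\varepsilon,\varepsilon)$ and also $C\succeq(1-\varepsilon)I$. A reference covariance $\Sigma\succ0$ other than $I$ is handled by \emph{normalizing}: replace $w_k$ by $\Sigma^{-1/2}w_k$ and recombine the $A_i$ and $B_i$ so that \eqref{eq:dyn} is unchanged.

\subsection{Networks of identical loops}
A \emph{loop} is a triple $(A,b,c)$ with $A\in\R^{n\times n}$, $\rho(A)<1$ and $b,c\in\R^n$. Its transfer function, assumed nonzero, is $G(z)=\sum_{\ell\ge0}g_\ell z^\ell$, where $g_0=0$ and $g_\ell=c^\top A^{\ell-1}b$ for $\ell\geq1$. A \emph{network on $G$} consists of finitely many copies of the loop, coupled by random gains:
\begin{equation}\label{eq:net}
x_{k+1}=\Big(I\otimes A+\sum_iw_k^{(i)}E_i\otimes bc^\top\Big)x_k,\qquad
\sum_iE_i^\top E_i\preceq I,\quad \sum_iE_iE_i^\top\preceq I .
\end{equation}
The single loop is the case $n_w=1$, $E_1=1$. We will use the norm
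\begin{equation}\label{eq:dual}
\nrm{G}_*=\sup\Big\{\Big|\sum_{\ell\ge1}z_\ell g_\ell\Big| : \Big\lVert\sum_{\ell\ge0}z_\ell z^\ell\Big\rVert_\infty\le1\Big\}
=\min\big\{\nrm{f}_1:\hat f(\ell)=g_\ell\text{ for all }\ell\ge0\big\},
\end{equation}
where the $z_\ell$ are complex and $\hat f(\ell)$ are the Fourier coefficients of $f\in L^1$. The equality is the standard duality for Hardy spaces \cite[Ch.~IV]{Garnett}. Choosing $f=G$ in the minimum and $z_\ell=g_\ell/\nrm{G}_\infty$ in the supremum gives
\begin{equation}\label{eq:norms}
\nrm{G}_*\le\nrm{G}_2\le\nrm{G}_\infty,\qquad \nrm{G}_2^2\le\nrm{G}_*\nrm{G}_\infty .
\end{equation}

\section{MAIN RESULT}\label{sec:main}
We answer three questions. Theorem~\ref{the:a} shows how to design a controller for all of $\Ncl(s,\alpha)$. Theorem~\ref{the:b} identifies the quantities that govern stability and bounds the conservatism of that design. Theorem~\ref{the:c} describes what happens when the correlation is ignored. Table~\ref{tab} collects the constants involved.

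\begin{table}[h]
\centering
\caption{Constants used in the theorems}\label{tab}
\begin{tabular}{ll}
\toprule
White gain of a loop & $\gw=s\nrm{G}_2^2$\\
Colored gain of a loop & $\gc=\alpha\nrm{G}_*\nrm{G}_\infty$\\
Effective horizon & any $H\ge1$ with $P\preceq HQ$, for $P$ as in Proposition~\ref{prop:white}\\
Effective dimension & $d=\min\{n_x,n_w\}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Robust Synthesis]\label{the:a}
Fix $\tau>0$. Suppose that $X,U,V\succ0$ and $Y$ satisfy, with $M_i=A_iX+B_iY$,
\begin{subequations}\label{eq:lmi}
\begin{align}
M_0^\top U^{-1}M_0+s\sum_iM_i^\top U^{-1}M_i&\preceq V,\label{eq:lmia}\\
U+\frac{2\alpha}{\tau}\sum_iM_iV^{-1}M_i^\top&\preceq X,\label{eq:lmib}\\
V+2\alpha\tau\sum_iM_i^\top U^{-1}M_i+XQX+Y^\top RY&\preceq X.\label{eq:lmic}
\end{align}
\end{subequations}
Then for every noise in $\Ncl(s,\alpha)$ the gain $K=YX^{-1}$ renders \eqref{eq:dyn} m.s.s., and $J_K(x_0)\le x_0^\top X^{-1}x_0$. If $\alpha=0$ and the system is mean square stabilizable for white noise of covariance $sI$, then the infimum of this bound is the optimal cost for that noise.
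\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec:syn}.
\end{proof}

By Schur complements, \eqref{eq:lmi} is a system of linear matrix inequalities (LMIs) in $(X,Y,U,V)$. The cost bound is thus minimized by a semidefinite program and a search over the scalar $\tau$.

\begin{theorem}[Small Gain]\label{the:b}
Consider a loop with transfer function $G$.
\begin{enumerate}[label=(\roman*)]
\item If $\gw\le1/9$ and $\gc\le1/9$, then every network on $G$, including the single loop, is m.s.s.\ for every noise in $\Ncl(s,\alpha)$.
\end{enumerate}
Suppose in addition that $s\ge2\alpha>0$.
\begin{enumerate}[label=(\roman*),resume]
\item If $\gw\ge1$ or $\gc>1$, then some network on $G$ is not m.s.s.\ for some noise in $\Ncl(s,\alpha)$.
\item For each $\theta<1$ there is an $\eta>0$, depending only on $\theta$, such that the conclusion of (i) holds whenever $\max\{\gw,\gc\}\le\theta$ and $\min\{\gw,\gc\}\le\eta$.
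\item If $(A,b,c)$ is minimal and every network on $G$ is m.s.s.\ for every noise in $\Ncl(s,\alpha)$, then \eqref{eq:lmi} is feasible for every network on $G$, with $Y=0$, some $\tau$, and $(s,\alpha)$ replaced by $(s/32,\alpha/32)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec:gain}.
\end{proof}

Part (iii) shows that neither threshold in (ii) can be lowered. When only $\gc>1$, the destabilized network may need many loops. Example~\ref{ex} gives single loops that are unstable with $\gc$ arbitrarily close to one and $\gw$ arbitrarily close to zero.

\begin{theorem}[Suboptimality]\label{the:c}
Let $P$ and $K$ be the white-noise solution of Proposition~\ref{prop:white}.
\begin{enumerate}[label=(\roman*)]
\item If the true noise is $\varepsilon$-white with $\varepsilon\le1/(64H\sqrt d)$, then $\E|x_k|_P^2\le(1-\frac1{4H})^k|x_0|_P^2$ under $K$, and
\begin{equation}\label{eq:sub}
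J_K(x_0)-J^\star(x_0)\le4200\,n_wH^2\varepsilon^2\,|x_0|_P^2 .
\end{equation}
\item Let $H\ge2$, $d\ge1$ and $13/(H\sqrt d)\le\varepsilon\le1$. There are a system with $n_w=d$, $n_x=d+1$ and $P=HQ$, and an $\varepsilon$-white noise with $\E[w_kw_k^\top]=I$ for all $k$, for which no controller achieves mean square stability.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec:sub}.
\end{proof}

These theorems give guarantees for designs based on a single recorded time series. Let the noise be stationary and Gaussian with mean zero, with unknown covariance $\Sigma\succ0$, and with
\begin{equation}\label{eq:a0}
\sup_{|z|<1}\Big\lVert\sum_{\ell\ge1}\Sigma^{-1/2}\Sigma_\ell\Sigma^{-1/2}z^\ell\Big\rVert\le\alpha_0 .
\end{equation}
Let $\hat\Sigma=\frac1N\sum_{k<N}w_kw_k^\top$ be computed from a run that is independent of the controlled one. For $\beta\in(0,1)$ define
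\[
q=(1+2\alpha_0)\big(n_w\log9+\log(2/\beta)\big),\qquad t=4\sqrt{q/N}+4q/N .
\]

\begin{corollary}[Sample complexity]\label{cor}
Suppose $t\le1/2$. With probability at least $1-\beta$, $\hat\Sigma\succ0$ and the following hold for the system normalized by $\hat\Sigma$.
\begin{enumerate}[label=(\roman*)]
\item Every solution of \eqref{eq:lmi} with $s=(1+2\alpha_0)/(1-t)$ and $\alpha=\alpha_0/(1-t)$ stabilizes the true system, and its cost bound is valid.
\item Suppose that the white-noise design $(\hat P,\hat K)$ exists, that $\hat P\preceq HQ$, and that $4\alpha_0+2t\le1/(64H\sqrt d)$. Then $\hat K$ stabilizes the true system and, with an absolute implied constant,
\[
J_{\hat K}(x_0)-J^\star(x_0)=\mathcal{O}\Big(n_wH^2\Big(\alpha_0^2+\frac{n_w+\log(2/\beta)}N\Big)\Big)|x_0|_{\hat P}^2 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:a0}, the process $\Sigma^{-1/2}w_k$ has covariance $I+\alpha_0(Z+Z^\top)$ with $Z$ a strictly lower triangular contraction. On the event of Lemma~\ref{lem:cov} below, the squared singular values of $\hat\Sigma^{-1/2}\Sigma^{1/2}$ lie in $[1/(1+t),1/(1-t)]$. Hence $\hat\Sigma^{-1/2}w_k$ belongs to the class in (i) and is $(4\alpha_0+2t)$-white. Now apply Theorems~\ref{the:a} and~\ref{the:c}.
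\end{proof}

For $\alpha_0=0$ this is the rate $1/N$ of \cite{CP}.

\section{PRELIMINARY RESULTS}\label{sec:pre}
We begin with the concentration bound used above. We then collect some facts on Gaussian polynomials and use them to build the lifted dynamics, on which all three theorems rest.

\subsection{The sample covariance of a colored process}
\begin{lemma}\label{lem:cov}
In the setting of Corollary~\ref{cor}, $\nrm{\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I}\le t$ with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
For a unit vector $v$, the sum $\sum_{k<N}(v^\top\Sigma^{-1/2}w_k)^2$ is a weighted sum of independent $\chi_1^2$ variables. The weights lie in $[0,1+2\alpha_0]$ and add up to $N$. By \cite[Lemma~1]{LM}, it deviates from $N$ by more than $2\sqrt{Nq}+2q$ with probability at most $\beta\,9^{-n_w}$. Take a union bound over a $\frac14$-net of the sphere with at most $9^{n_w}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net.
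\end{proof}

\subsection{Gaussian polynomials}
For a polynomial $f$ on a Euclidean space, possibly vector-valued, define the Fock norm
\[
\nrm{f}_{\mathcal F}^2=\sum_{m\ge0}\frac{|\nabla^mf(0)|^2}{m!},
\]
where $|\cdot|$ is the Euclidean norm of a tensor. In orthonormal coordinates the monomials are orthogonal, and $\nrm{\chi^\nu}^2_{\mathcal F}=\nu!$. Since $\nabla^m(f\circ M)(0)=(M^\top)^{\otimes m}\nabla^mf(0)$, we have
\begin{equation}\label{eq:comp}
\nrm{f\circ M}_{\mathcal F}\le\nrm{f}_{\mathcal F}\quad\text{for every contraction }M.
\end{equation}
We also use two standard Gaussian identities \cite{Janson}. For a standard Gaussian vector $\zeta$, the Hermite expansion gives $\E|f(\zeta)|^2=\sum_m|\E\nabla^mf(\zeta)|^2/m!$. For jointly Gaussian $(v,w)$ of mean zero, integration by parts gives $\E[vf(w)]=\sum_j\E[vw_j]\,\E[\partial_jf(w)]$.

\begin{lemma}\label{lem:wick}
Let $w$ be a zero-mean Gaussian vector with covariance $C\preceq sI$, and let $\xi$ be standard Gaussian. Let $f$ be a polynomial of degree at most one in each coordinate, and set $\bar f(v)=\E f(w+v)$. Then $\E|f(w)|^2\le\E|\bar f(\sqrt s\,\xi)|^2$.
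\end{lemma}
\begin{proof}
The Hermite expansion of $f\circ C^{1/2}$ and \eqref{eq:comp} give
\[
\E|f(w)|^2=\nrm{\bar f\circ C^{1/2}}_{\mathcal F}^2\le\nrm{\bar f(\sqrt s\,\cdot)}_{\mathcal F}^2 .
\]
The polynomial $\bar f$ contains only square-free monomials. These are orthonormal both for the Fock norm and in $L^2$ of the standard Gaussian measure.
\end{proof}

\subsection{The lifted dynamics}
\begin{lemma}[Passive realization]\label{lem:real}
Let $Z=(Z_{kj})_{0\le k,j<L}$ be a block lower triangular contraction. There are Euclidean spaces $\mathcal X_0=\{0\},\mathcal X_1,\dots,\mathcal X_L$ and isometries
\[
\begin{bmatrix}\sA_k&\sB_k\\ \sC_k&\sD_k\end{bmatrix}:\mathcal X_k\oplus\R^{n_w}\to\mathcal X_{k+1}\oplus\R^{n_w}
\]
such that $Z_{kj}=\sC_k\sA_{k-1}\cdots\sA_{j+1}\sB_j$ for $j<k$.
\end{lemma}
\begin{proof}
On sequences $v=(v_0,\dots,v_{k-1})$ consider the quadratic form $e_k(v)=\sum_{j<k}(|v_j|^2-|(Zv)_j|^2)$. It is well defined and nonnegative because $Z$ is a lower triangular contraction. Let $\mathcal X_k$ be the quotient by its kernel. Appending $v_k$ gives $e_{k+1}+|(Zv)_k|^2=e_k+|v_k|^2$. The map $(v,v_k)\mapsto((v,v_k),(Zv)_k)$ therefore passes to the quotients and is an isometry. By construction the resulting system has input-output map $Z$.
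\end{proof}

Fix matrices $F_0,\dots,F_{n_w}$, write $F(v)=F_0+\sum_iv^{(i)}F_i$, and let $x_{k+1}=F(w_k)x_k$. We regard $x_k$ as a polynomial in $w_0,\dots,w_{k-1}$. It has degree at most one in each coordinate, and so does
\[
D_ix_k=\sum_{j<k}\sum_{l=1}^{n_w}(C_{kj})_{il}\,\frac{\partial x_k}{\partial w_j^{(l)}} .
\]
Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors in $\R^{n_w}$, independent of $w$. For a random element $\varphi$ of $\R^{n_x}\otimes\mathcal F$, with $\mathcal F$ a Euclidean space, put $\nrm{\varphi}_W^2=\E\ip{\varphi}{(W\otimes I)\varphi}$. Maps that act on different tensor factors commute, and we omit the identity factors.

\begin{lemma}[Lift]\label{lem:lift}
Let the noise be in $\Ncl(s,\alpha)$. Fix a horizon $L$ and $\lambda,\mu\ge0$ with $\lambda\mu=\alpha$. There are Euclidean spaces $\mathcal F_0=\R,\mathcal F_1,\dots,\mathcal F_L$ and deterministic contractions
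\[
\Gamma^k=(\Gamma^k_{ij})_{0\le i,j\le n_w}:\mathcal F_k^{1+n_w}\to\mathcal F_{k+1}^{1+n_w}
\]
with the following property. Define $\varphi_k\in\R^{n_x}\otimes\mathcal F_k$ by $\varphi_0=x_0$ and
\begin{equation}\label{eq:lift}
\varphi_{k+1}=\Big(F(\sqrt s\,\xi_k)\,\Gamma^k_{00}+\lambda\sum_iF_i\Gamma^k_{0i}+\mu\sum_iF_i\Gamma^k_{i0}\Big)\varphi_k .
\end{equation}
Then for all $k<L$, $W\succeq0$ and $i\ge1$,
\begin{equation}\label{eq:dom}
\E|x_k|_W^2\le\nrm{\varphi_k}_W^2,\qquad \E|D_ix_k|_W^2\le\mu^2\nrm{\Gamma^k_{i0}\varphi_k}_W^2 .
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:real} to the matrix $Z$ of Assumption~\ref{ass}. Let $\mathcal F_k$ be the polynomials on $\mathcal X_k$ of degree at most $k$, with the Fock norm.

\emph{The contraction.} Identify $(f_0,\dots,f_{n_w})\in\mathcal F_k^{1+n_w}$ with the polynomial $f(\chi,v)=f_0(\chi)+\sum_iv^{(i)}f_i(\chi)$. This identification is isometric. Form
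\[
(\chi,y)\mapsto f(\sA_k^\top\chi+\sC_k^\top y,\ \sB_k^\top\chi+\sD_k^\top y)
\]
and discard all terms of degree two or more in $y$. The coefficients of $1,y^{(1)},\dots,y^{(n_w)}$ define the image under $\Gamma^k$. The substitution is a contraction by \eqref{eq:comp}, and discarding terms is an orthogonal projection. Thus $\Gamma^k$ is a contraction. For $f\in\mathcal F_k$ and $i\geq 1$, its first block row and column are
\[
(\Gamma^k_{00}f)(\chi)=f(\sA_k^\top\chi),\quad
(\Gamma^k_{0i}f)(\chi)=(\sB_k^\top\chi)_i\,f(\sA_k^\top\chi),\quad
(\Gamma^k_{i0}f)(\chi)=(\sC_k\nabla f)_i(\sA_k^\top\chi).
\]

\emph{The state.} For $\chi\in\mathcal X_k$ and $j<k$ let $\delta^k_j(\chi)=\lambda(\sA_{k-1}\cdots\sA_{j+1}\sB_j)^\top\chi$. We claim that the solution of \eqref{eq:lift} is
\begin{equation}\label{eq:phi}
\varphi_k(\chi)=\E_w\,x_k\big(w+\sqrt s\,\xi+\delta^k(\chi)\big),
\end{equation}
where $\E_w$ averages over $w$ only. Take \eqref{eq:phi} as the definition of $\varphi_k$. The chain rule and $C_{kj}=\lambda\mu\,\sC_k\sA_{k-1}\cdots\sA_{j+1}\sB_j$ give
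\begin{equation}\label{eq:der}
\mu(\sC_k\nabla\varphi_k)_i(\chi)=\E_w\,(D_ix_k)\big(w+\sqrt s\,\xi+\delta^k(\chi)\big)
=\E_w\big[w_k^{(i)}x_k\big(w+\sqrt s\,\xi+\delta^k(\chi)\big)\big],
\end{equation}
where the second equality is integration by parts. For $\chi\in\mathcal X_{k+1}$ we have $\delta_k^{k+1}(\chi)=\lambda\sB_k^\top\chi$, and $\delta_j^{k+1}(\chi)=\delta_j^k(\sA_k^\top\chi)$ for $j<k$. Hence
\[
\varphi_{k+1}(\chi)=\E_w\Big[F\big(\sqrt s\,\xi_k+\lambda\sB_k^\top\chi+w_k\big)\,x_k\big(w+\sqrt s\,\xi+\delta^k(\sA_k^\top\chi)\big)\Big].
\]
Expanding the affine map $F$ and using \eqref{eq:der} for the term with $w_k$ yields \eqref{eq:lift}.

\emph{The bounds.} Apply Lemma~\ref{lem:wick} to $W^{1/2}x_k$ and $W^{1/2}D_ix_k$. By \eqref{eq:phi} and \eqref{eq:der} at $\chi=0$, the left-hand sides in \eqref{eq:dom} are at most $\E|\varphi_k(0)|_W^2$ and $\mu^2\E|(\Gamma_{i0}^k\varphi_k)(0)|_W^2$. Finally, $|f(0)|\le\nrm{f}_{\mathcal F}$ for every polynomial $f$.
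\end{proof}

From here on we use only that $\Gamma^k$ is a contraction and that $\varphi_k$ is independent of $\xi_k$. None of the resulting bounds depends on $L$, so they hold for all $k$.

\section{ROBUST SYNTHESIS}\label{sec:syn}
This section proves Theorem~\ref{the:a}. The main component is a dissipation inequality for \eqref{eq:lift} that holds for every contraction $\Gamma^k$.

\begin{lemma}\label{lem:diss}
Let $\kappa\in(0,\frac12]$, and let $P,U,W\succ0$ satisfy
\begin{equation}\label{eq:hyp}
F_0^\top U^{-1}F_0+s\sum_iF_i^\top U^{-1}F_i\preceq W,\qquad
U+\frac{\mu^2}{\kappa}\sum_iF_iW^{-1}F_i^\top\preceq P^{-1}.
\end{equation}
Then, with $W'=W+2\lambda^2\sum_iF_i^\top U^{-1}F_i$,
\begin{equation}\label{eq:diss}
\nrm{\varphi_{k+1}}_P^2+\big(\tfrac12-\kappa\big)\sum_i\nrm{\Gamma^k_{i0}\varphi_k}_W^2\le\nrm{\varphi_k}_{W'}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Write $\varphi=\varphi_k$, $\Gamma=\Gamma^k$, $\tilde F=F(\sqrt s\,\xi_k)$ and $\psi=P\varphi_{k+1}$. Inner products below include the expectation. The first hypothesis gives $\nrm{\tilde F\phi}_{U^{-1}}\le\nrm{\phi}_W$ for every $\phi$ independent of $\xi_k$. We pair $2\psi$ with the three terms of \eqref{eq:lift} and apply Young's inequality to each:
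\begin{align*}
2\ip{\psi}{\tilde F\Gamma_{00}\varphi}
&=\ip{\psi}{\tilde F\Gamma_{00}\varphi}+\ip{\Gamma_{00}^\top\psi}{\tilde F\varphi}\\
&\le\tfrac12\big(\nrm{\psi}_U^2+\nrm{\Gamma_{00}\varphi}_W^2+\nrm{\Gamma_{00}^\top\psi}_U^2+\nrm{\varphi}_W^2\big),\\
2\lambda\ip{\Gamma_{0i}^\top\psi}{F_i\varphi}&\le\tfrac12\nrm{\Gamma_{0i}^\top\psi}_U^2+2\lambda^2\nrm{F_i\varphi}_{U^{-1}}^2,\\
2\mu\ip{F_i^\top\psi}{\Gamma_{i0}\varphi}&\le\tfrac{\mu^2}{\kappa}\nrm{F_i^\top\psi}_{W^{-1}}^2+\kappa\nrm{\Gamma_{i0}\varphi}_W^2 .
\end{align*}
The first block row and the first block column of $\Gamma$ are contractions, so
\[
\sum_{i=0}^{n_w}\nrm{\Gamma_{0i}^\top\psi}_U^2\le\nrm{\psi}_U^2,\qquad
\sum_{i=0}^{n_w}\nrm{\Gamma_{i0}\varphi}_W^2\le\nrm{\varphi}_W^2 .
\]
Adding up and using the second hypothesis, we obtain
\[
2\ip{\psi}{\varphi_{k+1}}\le\nrm{\psi}_{P^{-1}}^2+\nrm{\varphi}_{W'}^2-\big(\tfrac12-\kappa\big)\sum_i\nrm{\Gamma_{i0}\varphi}_W^2 .
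\]
Both $\ip{\psi}{\varphi_{k+1}}$ and $\nrm{\psi}^2_{P^{-1}}$ equal $\nrm{\varphi_{k+1}}_P^2$, which proves \eqref{eq:diss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:a}]
Put $P=X^{-1}$, $W=PVP$, $F_i=A_i+B_iK=M_iP$, $\lambda^2=\alpha\tau$, $\mu^2=\alpha/\tau$ and $\kappa=\frac12$. Multiply \eqref{eq:lmia} and \eqref{eq:lmic} by $P$ on both sides. Then \eqref{eq:lmi} is equivalent to \eqref{eq:hyp} together with $W'+Q_K\preceq P$, where $Q_K=Q+K^\top RK$. Lemma~\ref{lem:diss} gives
\[
\nrm{\varphi_{k+1}}_P^2+\nrm{\varphi_k}_{Q_K}^2\le\nrm{\varphi_k}_P^2 .
\]
Since $Q_K\succ0$, the sequence $\nrm{\varphi_k}_P^2$ decays exponentially, and $\sum_k\nrm{\varphi_k}_{Q_K}^2\le|x_0|_P^2$. By \eqref{eq:dom} both statements carry over to $x_k$.

Now let $\alpha=0$. White Gaussian noise of covariance $sI$ belongs to $\Ncl(s,0)$, so the bound is never below its optimal cost. Let $(P^\star,K)$ be optimal for that noise and let $\eta>0$. The choice $P=U^{-1}=(1+\eta)P^\star$ and $W=P-Q_K\succ0$ satisfies all conditions, by the Riccati equation. Letting $\eta\to0$ completes the proof.
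\end{proof}

\begin{remark}
Bounds on the covariance do not suffice without an assumption on the distribution. Let $w_k=r\xi_k$, with $r$ independent of $\xi$, unbounded and of arbitrarily small second moment. This noise is uncorrelated in time, yet $x_{k+1}=w_kx_k$ gives $\E x_k^2=x_0^2\,\E r^{2k}$, which grows faster than any exponential.
\end{remark}

\section{SMALL GAIN}\label{sec:gain}
This section proves Theorem~\ref{the:b}. Sufficiency comes from an input-output analysis of the lift. For necessity we construct a network in which the noise averages to a deterministic feedback.

\begin{lemma}\label{lem:suff}
Let $\lambda>0$, $\mu=\alpha/\lambda$ and $\sigma=\sqrt{s+\lambda^2}$. If
\begin{equation}\label{eq:sg}
\max\{\sigma,\mu\}\nrm{G}_2+\sqrt{\sigma\mu\nrm{G}_*\nrm{G}_\infty}<1,
\end{equation}
then every network on $G$ is m.s.s.\ for every noise in $\Ncl(s,\alpha)$.
\end{lemma}
\begin{proof}
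Apply Lemma~\ref{lem:lift} with $F_0=I\otimes A$ and $F_i=E_i\otimes bc^\top$. Let $\mathcal Y_k$ be the Hilbert space of square integrable functions of $\xi_0,\dots,\xi_{k-1}$ that have one $\mathcal F_k$-valued component per loop. Define maps $\mathcal Y_k\to\mathcal Y_{k+1}$ by
\begin{align*}
\cA_k&=\Gamma_{00}^k, &\cB_k&=\frac1\sigma\sum_iE_i\big(\lambda\Gamma_{0i}^k+\sqrt s\,\xi_k^{(i)}\Gamma^k_{00}\big),\\
\cC_k&=\sum_iE_i\Gamma^k_{i0}, &\cD_k&=\frac\lambda\sigma\sum_{i,j\ge1}E_iE_j\Gamma^k_{ij}.
\end{align*}
For $h,v\in\mathcal Y_k$ let $(f_0,\dots,f_{n_w})=\Gamma^k(h,\frac\lambda\sigma E_1v,\dots,\frac\lambda\sigma E_{n_w}v)$. The conditions in \eqref{eq:net} and the independence of $\xi_k$ give
\[
\nrm{\cA_kh+\cB_kv}^2\le\nrm{f_0}^2+\frac s{\sigma^2}\nrm{v}^2,\qquad
\nrm{\cC_kh+\cD_kv}^2=\Big\lVert\sum_iE_if_i\Big\rVert^2\le\sum_i\nrm{f_i}^2 .
\]
Since $\sum_{i=0}^{n_w}\nrm{f_i}^2\le\nrm{h}^2+\frac{\lambda^2}{\sigma^2}\nrm{v}^2$, the system $(\cA_k,\cB_k,\cC_k,\cD_k)$ is passive:
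\begin{equation}\label{eq:pass}
\nrm{\cA_kh+\cB_kv}^2+\nrm{\cC_kh+\cD_kv}^2\le\nrm{h}^2+\nrm{v}^2 .
\end{equation}

Put $y_k=c^\top\varphi_k\in\mathcal Y_k$ and $r_k=\cC_ky_k$. Then \eqref{eq:lift} reads
\begin{equation}\label{eq:liftnet}
\varphi_{k+1}=A\cA_k\varphi_k+b\,(\sigma\cB_ky_k+\mu r_k).
\end{equation}
Write $\cA_{k,j}=\cA_{k-1}\cdots\cA_{j+1}$ and $(\mathcal Gv)_k=\sum_{j<k}g_{k-j}\cA_{k,j}v_j$. Let $\cB$ and $\cC$ act on sequences term by term. In the $\ell^2$ spaces over the horizon we have
\begin{equation}\label{eq:io}
y=y^0+\sigma\,\mathcal G\cB y+\mu\,\mathcal Gr,\qquad r=\cC y^0+\sigma\,\cC\mathcal G\cB y+\mu\,\cC\mathcal Gr,
\end{equation}
where the free response satisfies $\nrm{y_k^0}\le|c^\top A^k|\,|x_0|$. We bound the four operators in turn.

\begin{enumerate}[label=(\alph*)]
\item $\nrm{\mathcal G}\le\nrm{G}_\infty$. After a shift of the index, $\mathcal G$ is the function $G(z)/z$ evaluated at the weighted shift with weights $\cA_k$. That shift is a contraction, so von Neumann's inequality applies.

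\item $\nrm{\mathcal G\cB}\le\nrm{G}_2$. Drive \eqref{eq:pass} from the zero state with the inputs $g_{k-j}v_j$. This gives $\nrm{(\mathcal G\cB v)_k}^2\le\sum_{j<k}g_{k-j}^2\nrm{v_j}^2$, which we sum over $k$.

\item $\nrm{\cC\mathcal G}\le\nrm{G}_2$. With zero input, \eqref{eq:pass} gives $\sum_{k>j}\nrm{\cC_k\cA_{k,j}v_j}^2\le\nrm{v_j}^2$. For any sequence $v'$ it follows that
\[
|\ip{v'}{\cC\mathcal Gv}|\le\sum_j\nrm{v_j}\Big(\sum_{k>j}g_{k-j}^2\nrm{v'_k}^2\Big)^{1/2}\le\nrm{G}_2\nrm{v}\nrm{v'}.
\]

\item $\nrm{\cC\mathcal G\cB}\le\nrm{G}_*$. The input-output map $\mathcal Z$ of the passive system is a lower triangular contraction. Because $g_0=0$, the blocks of $\cC\mathcal G\cB$ are $g_{k-j}\mathcal Z_{kj}$ for $j\le k$. The matrices $(e^{-\mathrm i(k-j)\omega}\mathcal Z_{kj})$ arise from $\mathcal Z$ by multiplication with diagonal unitaries, so they are contractions too. Integrating them against any $f$ that is admissible in \eqref{eq:dual} produces $\cC\mathcal G\cB$.
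\end{enumerate}

Thus \eqref{eq:io} implies the componentwise inequality
\[
\begin{bmatrix}\nrm y\\ \nrm r\end{bmatrix}\le\nrm{y^0}\begin{bmatrix}1\\1\end{bmatrix}+
\begin{bmatrix}\sigma\nrm G_2&\mu\nrm G_\infty\\ \sigma\nrm G_*&\mu\nrm G_2\end{bmatrix}\begin{bmatrix}\nrm y\\ \nrm r\end{bmatrix}.
\]
The spectral radius of this nonnegative matrix is at most the left-hand side of \eqref{eq:sg}. Hence $\nrm y$ and $\nrm r$ are bounded independently of the horizon. By \eqref{eq:liftnet} and \eqref{eq:dom}, $\sup_k\E|x_k|^2<\infty$.

To obtain decay, replace $(A,b)$ by $(A/\varrho,b/\varrho)$ with $\varrho<1$ close to one. This multiplies $x_k$ by $\varrho^{-k}$. It preserves \eqref{eq:sg}, because all three norms are dominated by the $\ell^1$ norm of $(g_\ell)$.
\end{proof}

In the next construction Bourret's approximation \cite{Bourret} becomes exact in the limit of many loops. Passing to many copies of a plant to make a robustness test exact has a precedent in \cite{BFT}.

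\begin{lemma}\label{lem:nec}
If $\gc>1$, then some network on $G$ is not m.s.s.\ for some noise in $\Ncl(2\alpha,\alpha)$.
\end{lemma}
\begin{proof}
\emph{A destabilizing feedback.} Let $|G(e^{\mathrm i\omega})|=\nrm G_\infty$. Take a nearly optimal function in the supremum of \eqref{eq:dual}, replace it by a Fej\'er mean and rotate its argument by $-\omega$. This gives a complex polynomial $\sum_\ell z_\ell z^\ell$ of supremum norm at most one such that
\[
S(z)=\alpha\sum_\ell z_\ell g_\ell z^\ell\quad\text{satisfies}\quad|S(e^{\mathrm i\omega})G(e^{\mathrm i\omega})|>1 .
\]
As $G$ is not constant, there is a nearby point $\hat z$ with $0<|\hat z|<1$, $G'(\hat z)\ne0$ and $|S(\hat z)G(\hat z)|>1$. After multiplying the polynomial by a constant of modulus less than one, we may assume $S(\hat z)G(\hat z)=1$.

Consider the deterministic recursion on $\mathbb C^n$
\begin{equation}\label{eq:det}
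\bar x_{k+1}=A\bar x_k+b\sum_{j<k}\alpha z_{k-j}\,g_{k-j}\,c^\top\bar x_j,\qquad\bar x_k=\Phi_k\bar x_0 .
\end{equation}
We have $\sum_k\Phi_kz^k=(I-zA-zS(z)bc^\top)^{-1}$ near the origin. The matrix inversion lemma and $G'(z)=c^\top(I-zA)^{-2}b$ give
\[
\sum_k\tr(\Phi_k)z^k=\tr(I-zA)^{-1}+\frac{zS(z)G'(z)}{1-S(z)G(z)} .
\]
This function has a pole at $\hat z$, so $\tr\Phi_k$ is unbounded. Fix $T$ with $|\tr\Phi_T|>n$. Then $\rho(\Phi_T)>1$.

\emph{The network.} Identify two real copies of the loop with one complex copy. Take a hub with output $y_k^0\in\mathbb C$ and $m$ leaves with joint output $y_k^1\in\mathbb C^m$. The noise $w_k$ consists of the real and imaginary parts of two vectors $\eta_k,\zeta_k\in\mathbb C^m$. The leaves receive the input $\eta_ky_k^0/\sqrt{2m}$, and the hub receives $\zeta_k^\top y_k^1/\sqrt{2m}$. Both $\sum_iE_i^\top E_i$ and $\sum_iE_iE_i^\top$ equal $I$ on the hub and $I/m$ on the leaves, so this is a network on $G$.

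\emph{The noise.} Let $\mathsf Z=(z_{k-j})_{0\le j\le k<T}$, a lower triangular contraction. Let $\eta$ and $\eta'$ be independent, with independent Gaussian real and imaginary parts of variance $\alpha$. For $0\le k<T$, and separately for each leaf, set
\[
\zeta=\mathsf Z\bar\eta+(I-\mathsf Z\mathsf Z^*)^{1/2}\eta' .
\]
Repeat this independently on consecutive blocks of length $T$. On each block the real covariance of $(\eta,\zeta)$ is $\alpha\big[\begin{smallmatrix}I&\tilde Z^\top\\ \tilde Z&I\end{smallmatrix}\big]$, where $\tilde Z$ is the real form of $\eta\mapsto\mathsf Z\bar\eta$. This is at most $2\alpha I$. The only correlations of $w_k$ with its past are those of $\zeta_k$ with $\eta_j$, and they are given by the causal map $\alpha\tilde Z$. The noise therefore lies in $\Ncl(2\alpha,\alpha)$.

\emph{Instability.} Start the leaves at zero. During the first block the hub follows \eqref{eq:det} with $\alpha z_{k-j}$ replaced by $\zeta_k^\top\eta_j/(2m)$. This is an average of $m$ independent variables with mean $\alpha z_{k-j}$, and it converges in every $L^p$, $p<\infty$, as $m\to\infty$. The state of the hub at time $T$ is a fixed polynomial in these averages. Its mean is thus $\Phi^{(m)}\bar x_0$ with $\Phi^{(m)}\to\Phi_T$. Fix $m$ such that $\rho(\Phi^{(m)})>1$.

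The states of the leaves are odd functions of the noise and have mean zero. By independence of the blocks, the mean state of the hub at time $lT$ is $(\Phi^{(m)})^l\bar x_0$. This is unbounded for some $\bar x_0$, and then so is $\E|x_k|^2$.
\end{proof}

The last component links the two gains to the LMIs. It is proved in the Appendix.

\begin{lemma}\label{lem:feas}
Let $(A,b,c)$ be minimal, $0<\alpha\le s$ and $\gw+\gc<1/16$. Then \eqref{eq:lmi} is feasible for every network on $G$ and every $Q\succ0$, with $Y=0$ and $\tau=s/\alpha$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{the:b}]
(i) Take $\lambda^2=s+\alpha$. Then $\mu\le\sigma=\sqrt{2s+\alpha}$ and $\sigma\mu\le\sqrt2\,\alpha$. By \eqref{eq:norms} we have $\alpha\nrm G_2^2\le\gc$. The left-hand side of \eqref{eq:sg} is therefore at most
\[
\sqrt{2\gw+\gc}+2^{1/4}\sqrt{\gc}\le3^{-1/2}+2^{1/4}/3<1 .
\]

(ii) The case $\gc>1$ is Lemma~\ref{lem:nec}. For $\gw\ge1$ we recall the classical argument. Take the single loop with white noise of variance $s$ and $x_0=b$. The output energy $e=\sum_k\E(c^\top x_k)^2$ satisfies $e=\nrm G_2^2+\gw e$, so it is infinite.

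(iii) Suppose first that $\gw\le\theta$ and $\gc\le\eta$. Choose $\lambda$ with $\lambda^2\nrm G_2^2=(1-\theta)/2$. Then $\sigma^2\nrm G_2^2\le(1+\theta)/2$. Both $\mu\nrm G_2$ and $\sigma\mu\nrm G_*\nrm G_\infty$ are at most $\eta\sqrt{2/(1-\theta)}$. Hence \eqref{eq:sg} holds for small $\eta$.

Suppose next that $\gc\le\theta$ and $\gw\le\eta<1$. Choose $\lambda$ with $\lambda^2\nrm G_2^2=\sqrt{\gw}$. Then $\lambda^2\ge s\ge\alpha$, so $\mu\le\sigma$. The left-hand side of \eqref{eq:sg} is at most $(\eta+\sqrt\eta)^{1/2}+\sqrt\theta\,(1+\sqrt\eta)^{1/4}$, which is less than one for small $\eta$.

(iv) By (ii) we have $\gw<1$ and $\gc\le1$. Dividing $s$ and $\alpha$ by $32$ gives $\gw+\gc<1/16$, and Lemma~\ref{lem:feas} applies.
\end{proof}

\begin{example}[A single loop]\label{ex}
For $h>0$ and $\delta\in(0,1)$, consider a delay in parallel with a narrow resonance,
\[
G(z)=z+\frac{h\delta z}{1-(1-\delta)z}.
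\]
Here $\nrm G_\infty=G(1)=1+h$ and $1<g_1\le\nrm G_*\le\nrm G_2$, with $\nrm G_2\to1$ as $\delta\to0$. Let $\alpha=1/h$ and $w_k=\sqrt\alpha\,(e_k+e_{k-1})$, with $e_k$ independent standard Gaussian variables. This noise is stationary and lies in $\Ncl(4\alpha,\alpha)$. Integration by parts gives, for $k\ge1$,
\[
\E x_{k+1}=A\,\E x_k+\alpha g_1\,bc^\top\E x_{k-1}.
\]
For $x_0=b$, the generating function of $c^\top\E x_k$ is $z^{-1}G(z)/(1-\alpha g_1zG(z))$. It has a pole in $(0,1)$ because $\alpha g_1G(1)>1$. The loop is thus unstable, while $\gw\to4/h$ and $\gc\to1+1/h$ as $\delta\to0$. In particular, no fixed safety factor makes the white-noise test valid for colored noise.
\end{example}

\section{SUBOPTIMALITY}\label{sec:sub}
This section proves Theorem~\ref{the:c}. We first bound the closed-loop state by means of the lift. We then compare the white-noise gain with an arbitrary causal controller.

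In both lemmas $(P,K)$ and $F_i$ are as in Proposition~\ref{prop:white}, the noise is as in Theorem~\ref{the:c}(i), and $(x_k,u_k)$ is the trajectory under $K$. We choose coordinates in which $P=I$. Then $Q\succeq I/H$, and \eqref{eq:ric} gives
\begin{equation}\label{eq:rowcol}
\sum_{i=0}^{n_w}F_i^\top F_i\preceq\Big(1-\frac1H\Big)I,\qquad\sum_iF_iF_i^\top\preceq dI .
\end{equation}
The second inequality holds because the sum has trace at most $n_x$ and consists of $n_w$ contractions.

\begin{lemma}\label{lem:state}
We have $\E|x_k|^2\le(1-\frac1{4H})^k|x_0|^2$ and $\sum_k\sum_i\E|D_ix_k|^2\le512H\varepsilon^2|x_0|^2$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:diss} with $s=1+\varepsilon$, $\kappa=\frac14$, $\lambda^2=\frac1{64H}$, $\mu^2=64H\varepsilon^2$ and
\[
U=\frac1{1+\theta}I,\qquad W=(1+\theta)(1+\varepsilon)\Big(1-\frac1{2H}\Big)I,\qquad\theta=\frac1{8H}.
\]
The first condition in \eqref{eq:hyp} follows from \eqref{eq:rowcol}. The second follows from \eqref{eq:rowcol}, $W\succeq\frac{1+\theta}2I$ and $8\mu^2d\le\theta$. Since $\varepsilon\le\frac1{64H}$,
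\[
W'\preceq(1+\theta)\Big(1-\frac1{2H}+\varepsilon+\frac1{32H}\Big)I\preceq\Big(1-\frac1{4H}\Big)I .
\]
Therefore $\nrm{\varphi_{k+1}}^2+\frac18\sum_i\nrm{\Gamma_{i0}^k\varphi_k}^2\le(1-\frac1{4H})\nrm{\varphi_k}^2$. Iterating this inequality and summing it over $k$ give the two claims, by \eqref{eq:dom}.
\end{proof}

Let $m_k$ and $S_k$ be the conditional mean and covariance of $w_k$ given $w_0,\dots,w_{k-1}$.

\begin{lemma}\label{lem:gap}
$\displaystyle J_K(x_0)-J^\star(x_0)\le\frac{2H}{1-\varepsilon}\sum_k\E\big[(|m_k|^2+\varepsilon^2)|x_k|^2\big]$.
\end{lemma}
\begin{proof}
Write the trajectory of any causal controller with finite cost as $(x_k+\Delta x_k,\,u_k+\Delta u_k)$, where $\Delta x_0=0$. Its cost is $J_K(x_0)+2q_1+q_2$, with
\[
q_1=\sum_k\E[x_k^\top Q\Delta x_k+u_k^\top R\Delta u_k],\qquad q_2=\sum_k\E[|\Delta x_k|_Q^2+|\Delta u_k|_R^2]<\infty .
\]
Stack the vectors $F_ix_k$ into $p_k$, and the vectors $A_i\Delta x_k+B_i\Delta u_k$ into $r_k$, for $i=0,\dots,n_w$. Then $|p_k|\le|x_k|$, and \eqref{eq:ric} yields
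\[
x_k^\top Q\Delta x_k+u_k^\top R\Delta u_k=x_k^\top\Delta x_k-p_k^\top r_k .
\]
The conditional second moment of $(1,w_k)$ is $\Lambda_k\Lambda_k^\top$, where
\[
\Lambda_k=\begin{bmatrix}1&0\\m_k&S_k^{1/2}\end{bmatrix},\qquad
\Lambda_k-\Lambda_k^{-\top}=\begin{bmatrix}0&m_k^\top S_k^{-1/2}\\m_k&S_k^{1/2}-S_k^{-1/2}\end{bmatrix}.
\]
Consequently
\[
\E[x_{k+1}^\top\Delta x_{k+1}]=\E[p_k^\top(\Lambda_k\Lambda_k^\top\otimes I)r_k],\qquad
\E|\Delta x_{k+1}|^2=\E|(\Lambda_k^\top\otimes I)r_k|^2 .
\]
The terms $\E[x_k^\top\Delta x_k]$ are summable and the first one is zero. Shifting their index by one gives
\[
q_1=\sum_k\E\big[p_k^\top\big((\Lambda_k-\Lambda_k^{-\top})\otimes I\big)(\Lambda_k^\top\otimes I)r_k\big].
\]
As a Schur complement of a principal submatrix of $C$, the matrix $S_k$ has its spectrum in $[1-\varepsilon,1+\varepsilon]$. Hence $\nrm{\Lambda_k-\Lambda_k^{-\top}}\le(|m_k|+\varepsilon)/\sqrt{1-\varepsilon}$. Moreover $\sum_k\E|\Delta x_{k+1}|^2\le Hq_2$. Let $\Delta$ denote the right-hand side of the lemma. The Cauchy--Schwarz inequality gives $q_1^2\le\Delta\,q_2$, and so $2q_1+q_2\ge-\Delta$.
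\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:c}]
(i) The decay estimate is part of Lemma~\ref{lem:state}. For \eqref{eq:sub} it remains to bound $\E[|m_k|^2|x_k|^2]$. Let $C_<$ be the covariance of $w_0,\dots,w_{k-1}$, and let $C_{k,<}$ be their cross-covariance with $w_k$. Since $\nrm{C-I}\le\varepsilon$,
\[
\E[m_km_k^\top]=C_{k,<}C_<^{-1}C_{k,<}^\top\preceq\frac{\varepsilon^2}{1-\varepsilon}I .
\]
We also have $\E[m_kw_j^\top]=C_{kj}$ for $j<k$. Integration by parts therefore gives
\[
\E[|m_k|^2|x_k|^2]=\E|m_k|^2\,\E|x_k|^2+2\sum_i\E[m_k^{(i)}x_k^\top D_ix_k].
\]
The last term is at most $\frac12\E[|m_k|^2|x_k|^2]+2\sum_i\E|D_ix_k|^2$. Hence
\[
\E[|m_k|^2|x_k|^2]\le\frac{2n_w\varepsilon^2}{1-\varepsilon}\E|x_k|^2+4\sum_i\E|D_ix_k|^2 .
\]
Lemmas~\ref{lem:state} and~\ref{lem:gap} now yield
\[
J_K(x_0)-J^\star(x_0)\le\frac{2H^2\varepsilon^2}{1-\varepsilon}\Big(4+\frac{8n_w}{1-\varepsilon}+2048\Big)|x_0|^2 ,
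\]
and \eqref{eq:sub} follows from $\varepsilon\le1/64$.

(ii) Let $\varrho=1-1/H$, $Q=I$ and $B_i=0$ for all $i$. For the state $x=(y,v)\in\R\times\R^d$ take
\[
y_{k+1}=\sqrt{\varrho/2}\;y_k+\sqrt\varrho\;w_k^\top v_k,\qquad v_{k+1}=\sqrt{\varrho/(2d)}\;w_ky_k .
\]
Under white noise $\E|x_{k+1}|^2=\varrho\,\E|x_k|^2$, so $P=HI$.

Now let the pairs $(w_{2l},w_{2l+1})$ be independent, each with covariance $\big[\begin{smallmatrix}I&\varepsilon I\\ \varepsilon I&I\end{smallmatrix}\big]$. This noise is $\varepsilon$-white. The variable $\nu=w_1^\top w_0/\sqrt d$ has $\E\nu=\varepsilon\sqrt d$ and $\E\nu^2=1+(d+1)\varepsilon^2$, and
\[
y_2=\varrho\Big(\Big(\frac12+\frac\nu{\sqrt2}\Big)y_0+\frac{w_0^\top v_0}{\sqrt2}\Big),\qquad
v_2=\frac{\varrho\,w_1}{\sqrt{2d}}\Big(\frac{y_0}{\sqrt2}+w_0^\top v_0\Big).
\]
When we square and take expectations, the cross terms vanish because they are odd in the noise. Also $\E[|w_1|^2(w_0^\top v_0)^2]=(d+2\varepsilon^2)|v_0|^2$. The same computation applies to every pair, so componentwise
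\[
\begin{bmatrix}\E y_{2l+2}^2\\ \E|v_{2l+2}|^2\end{bmatrix}\ge\varrho^2
\begin{bmatrix}\frac34+\varepsilon\sqrt{d/2}&\frac12\\[2pt] \frac14&\frac12\end{bmatrix}
\begin{bmatrix}\E y_{2l}^2\\ \E|v_{2l}|^2\end{bmatrix}.
\]
The $2\times2$ matrix is similar to the symmetric one with the same diagonal and off-diagonal entries $1/\sqrt8$. Its Rayleigh quotient at $(\sqrt{2/3},\sqrt{1/3})$ equals $1+\frac{\sqrt2}3\varepsilon\sqrt d$, which exceeds $1+6/H$. For $H\ge2$ we have $\varrho^{-2}\le1+6/H$. The second moments thus grow exponentially, and the input has no effect on them.
\end{proof}

\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:con}
For Gaussian multiplicative noise, we have shown that independence in time can be replaced by two bounds on the covariance. Theorem~\ref{the:a} reduces guaranteed-cost design to LMIs whose size is independent of the noise memory. Theorem~\ref{the:b} shows that $\nrm G_2^2$ and $\nrm G_*\nrm G_\infty$ together determine the robust stability of networks on $G$, up to an absolute constant, when $s\ge2\alpha$. Theorem~\ref{the:c} and Corollary~\ref{cor} identify the worst-case tolerance $1/(H\sqrt d)$ of the white-noise design, and bound its suboptimality by a multiple of $\alpha_0^2+1/N$ within that tolerance.

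Some questions are left open. Our converse holds for every $G$ but may use many copies of it. We do not know whether a bound on $\gc$ is necessary for every single loop. For general multivariable systems, \eqref{eq:lmi} is only shown to be sufficient, and we have not shown that the factor $n_wH^2$ in \eqref{eq:sub} is optimal. It would also be useful to exploit a known shape of the spectral density, and to treat colored noise that is not Gaussian.

\section*{APPENDIX}
\subsection*{A. Proof of Lemma~\ref{lem:feas}}
We construct a storage function for one copy of the loop, check the inequalities with $Q=0$, and then make room for $Q$. Put $h=\nrm G_\infty$ and $\vartheta=\alpha/s\le1$, and let $f$ attain the minimum in \eqref{eq:dual}.

\paragraph{Storage function.} Drive the loop $x_{k+1}=Ax_k+bv_k$ from $x_0=x$ and define
\[
|x|_{P_1}^2=\sup_{v\in\ell^2}\ \sum_k\Big(\frac{(c^\top x_k)^2}{2h}-hv_k^2\Big).
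\]
The output is the free response plus a forced response of norm at most $h\nrm v$. The supremum is therefore at most $\frac1h\sum_k(c^\top A^kx)^2$, and it is a quadratic form in $x$. In particular $|b|_{P_1}^2\le\nrm G_2^2/h$. Taking $v=0$ and using observability shows $P_1\succ0$. Fixing the first input gives
\[
|Ax+bv|_{P_1}^2+\frac{(c^\top x)^2}{2h}\le|x|_{P_1}^2+hv^2 .
\]

Next, with the infimum taken over real polynomials $p_1$ and $p_2$, define
\[
|x|_{P_2}^2=\inf\Big\{\vartheta\int|p_1(e^{-\mathrm i\omega})|^2|f(e^{\mathrm i\omega})|+h\nrm{p_2}_2^2\ :\ x=p_1(A)b+p_2(A)b\Big\}.
\]
By controllability this is a finite positive semidefinite quadratic form. Replacing $(p_1,p_2)$ by $(zp_1,\,zp_2+v)$ shows $|Ax+bv|_{P_2}^2\le|x|_{P_2}^2+hv^2$. The choice $(p_1,p_2)=(1,0)$ shows $|b|_{P_2}^2\le\vartheta\nrm G_*$. Finally,
\[
c^\top p_1(A)b=\int e^{-\mathrm i\omega}p_1(e^{-\mathrm i\omega})f(e^{\mathrm i\omega}),\qquad|c^\top p_2(A)b|\le\nrm G_2\nrm{p_2}_2 .
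\]
The Cauchy--Schwarz inequality then gives $(c^\top x)^2\le(\nrm G_*/\vartheta+\nrm G_2^2/h)\,|x|_{P_2}^2$.

The sum $P=P_1+P_2$ therefore satisfies
\begin{equation}\label{eq:stor}
|Ax+bv|_P^2+\frac{(c^\top x)^2}{2h}\le|x|_P^2+4hv^2 ,
\end{equation}
together with
\begin{equation}\label{eq:bc}
s\,b^\top Pb\le\frac{\gw+\gc}h\le\frac1{16h},\qquad
\frac{\alpha^2}s\,c^\top P^{-1}c\le\frac{\gw+\gc}h\le\frac1{16h}.
\end{equation}
By \eqref{eq:norms} we also have $b^\top Pb\le2h$.

\paragraph{The inequalities with $Q=0$.} Set
\[
U=P^{-1}-\frac{bb^\top}{4h},\qquad W=P-\frac{cc^\top}{4h}.
\]
From $b^\top Pb\le2h$ we get $U\succeq\frac12P^{-1}$. From \eqref{eq:stor} with $v=0$ we get $W\succeq\frac12P$. The maximum of $|Ax+bv|_P^2-4hv^2$ over $v$ is $|Ax|_{U^{-1}}^2$, so \eqref{eq:stor} gives $A^\top U^{-1}A+cc^\top/(4h)\preceq W$. Combining these facts with \eqref{eq:bc} yields
\begin{align*}
A^\top U^{-1}A+s\,(b^\top U^{-1}b)\,cc^\top&\preceq W,\\
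U+\tfrac{2\alpha^2}s\,(c^\top W^{-1}c)\,bb^\top&\preceq P^{-1},\\
W+2s\,(b^\top U^{-1}b)\,cc^\top&\preceq P .
\end{align*}
Now replace $P$, $U$ and $W$ by $I\otimes P$, $I\otimes U$ and $I\otimes W$. By the conditions on the $E_i$ in \eqref{eq:net}, the network satisfies \eqref{eq:hyp} and $W'\preceq P$, with $\lambda^2=s$, $\mu^2=\alpha^2/s$ and $\kappa=\frac12$.

\paragraph{Adding $Q$.} The hypothesis $\gw+\gc<1/16$ is strict. We may thus carry out the construction for $(A/\varrho,b/\varrho,c)$, with $\varrho<1$ close to one. For the original network, the triple $(P,U,\varrho^2W)$ then satisfies \eqref{eq:hyp} and $W'\preceq\varrho^2P$. These inequalities are preserved when $P$, $U^{-1}$ and $W$ are multiplied by a common positive constant. Choose it so large that $(1-\varrho^2)P\succeq Q$. By the equivalence in the proof of Theorem~\ref{the:a}, this gives a solution of \eqref{eq:lmi}. \hfill$\square$

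\end{document}
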